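# Tempered Resampling in Sequential Monte Carlo: Sharp Bounds on the Gain for Bounded Incremental Weights

Claude

*Autonomous unpublished manuscript*

## Summary

A well-known variant of the particle filter resamples according to a power $w^\alpha$ of the weights and carries the remainder $w^{1-\alpha}$ forward. We determine how much this can gain over ordinary resampling at well-chosen times. We assume multinomial resampling, deterministic exponents in $[0,1]$, and incremental weights bounded above and below.

Suppose that, over $T$ steps, the tempered filter estimates every normalising constant with asymptotic relative variance at most $V$, where $T^3\le V\le e^T$. In the worst case, ordinary resampling then needs $\exp\{\Theta(\sqrt{T\log V})\}$ particles for a fixed small error. If only the final time is considered, the answer is $\exp\{\Theta(T^{2/3}(\log V)^{1/3})\}$.

The lower bounds hold for every adaptive choice of resampling times. They use models with at most eight states and exponents which decrease with $T$; the second model also depends on the number of particles. In contrast, the score $\max(w,1)$ can gain a factor exponential in $T$, in particles over ordinary resampling and in variance over all such exponents.

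**Key words:** Auxiliary distributions, Lower bounds, Particle filtering, Resampling.

## 1. Introduction

Johansen and Doucet [9] showed that the auxiliary particle filter of [13] is a standard sequential importance sampling and resampling (SISR) algorithm for a modified sequence of distributions. In their section 2.4 they observed that this also applies to resampling according to a monotone function of the weights, typically $w^\alpha$ with $0<\alpha\le1$, as recommended in [12]. They left the analysis of that method open. The purpose of this report is to find how large an improvement it can produce.

Tempering postpones selection, and so does resampling less often. The appropriate benchmark is therefore ordinary resampling at the best possible times.

In section 2 we identify the auxiliary distributions which arise when the residual weights are carried forward. In section 3 we show that, for bounded incremental weights and a tempered filter of polynomial variance, the largest possible gain is a stretched exponential in the horizon. Up to logarithmic factors, its exponent is $1/2$ when every filtering distribution is required and $2/3$ when only the last is required. We also show that a score which is not a power escapes these limits. The proofs are given in two appendices.

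## 2. Resampling According to a Score

### 2.1 Introduction

Let $Q$ be the law of a sequence $X_{1:T}$ generated by given proposal kernels, and let $\mathcal F_t=\sigma(X_{1:t})$, with $\mathcal F_0$ trivial. Given incremental weights $G_t(x_{1:t})>0$, define

$$S_t=\sum_{s\le t}\log G_s,\qquad Z_t=Q(e^{S_t}),\qquad \pi_t=Z_t^{-1}e^{S_t}Q,\qquad \pi_0=Q .$$

We regard all of these as measures on complete paths. Conditional expectations are defined for every path by means of the proposal kernels. In filtering, with a fixed observation record, the law of $X_{1:t}$ under $\pi_t$ is $p(x_{1:t}|y_{1:t})$ and $Z_t$ is the likelihood. We make the following assumption throughout.

**Assumption 1.** There is $b\in(0,\infty)$ such that $\sup\log G_t-\inf\log G_t\le b$ for all $t\le T$.

Resampling probabilities which minimise a variance criterion are derived in [6, 11]. They depend on the state through integrals over its future, whereas the scores studied here see only the weight. Adaptive resampling times are analysed in [5], and stability under control of the effective sample size in [14]. Bon and Lee [1] order asymptotic variances under transformations of the model, and so resolve the counterexample of [9] concerning perfect adaptation. A nearly logarithmic lower bound on the number of particles needed by filters without look-ahead is proved in [7].

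We know of no earlier result which determines the gain of tempered over ordinary resampling, or which shows that it can be superpolynomial.

### 2.2 Tempered and Ordinary Filters

#### 2.2.1 A Generic Algorithm

Let $g_t:(0,\infty)\to(0,\infty)$ be non-decreasing functions, called scores.

> **At time 1.** Sample $N$ independent particles from the law of $X_1$ and give each the weight $w_1=G_1$.
>
> **At time $t\ge2$.**
>
> *Resampling step.* Draw $N$ paths independently, with probabilities proportional to $g_{t-1}(w_{t-1})$.
>
> *Sampling step.* Extend each path using the proposal, and set $w_t=G_t\,w_{t-1}/g_{t-1}(w_{t-1})$.

Writing $\rho^N_t$ for the empirical measure of the paths at time $t$, the estimates are

$$\gamma^N_t(\varphi)=\rho^N_t(w_t\varphi)\prod_{k<t}\rho^N_k(g_k(w_k)),\qquad \pi^N_t(\varphi)=\gamma^N_t(\varphi)/\gamma^N_t(1).$$

**Definition 2.2.1.** A *tempered filter* is this algorithm with $g_t(w)=w^{\alpha_t}$, for a deterministic sequence $\alpha_t\in[0,1]$.

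An *ordinary filter* accumulates weights in the usual way. After weighting at each time $t<T$, it either does nothing, or resamples multinomially in proportion to the weights and makes them equal. The decision may depend on the model and on the whole past of the particle system. A *schedule* is an ordinary filter with deterministic resampling times.

For any of these algorithms we write

$$\mathrm{err}_t=\sup_{\varphi}\ \mathbb E\,|\pi^N_t(\varphi)-\pi_t(\varphi)|,$$

where the supremum is over $\mathcal F_t$-measurable $\varphi$ with values in $[0,1]$.

#### 2.2.2 The Auxiliary Distributions

Put $A_0=0$ and $A_t=\sum_{s\le t}\log g_s(w_s)$, so that $\log w_t=S_t-A_{t-1}$. As in [9], the generic algorithm is SISR for the distributions $\mu_t\propto e^{A_t}Q$, followed by an importance sampling correction. For a tempered filter,

$$A_t=(1-\alpha_t)A_{t-1}+\alpha_tS_t=\sum_{i\le t}\Big\{1-\prod_{j=i}^t(1-\alpha_j)\Big\}\log G_i. \tag{2.1}$$

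Thus tempering selects according to an exponentially smoothed version of the cumulative log-weight.

The distributions displayed in [9, section 2.4] apply the score to the incremental weight alone, which for a power gives $A_t=S_{t-1}+\alpha\log G_t$. This agrees with (2.1) for a single tempered step, but not when the residual weight is scored again. The distinction matters: those distributions are within a factor $e^b$ of $\pi_t$, and so change the asymptotic variance by at most that factor.

#### 2.2.3 Convergence Results

For $1\le k\le t$, let

$$h_{k,t}=\frac{d\pi_t}{d\mu_{k-1}}\Big|_{\mathcal F_k}=\frac{Q(e^{S_t}|\mathcal F_k)}{Z_t}\,\frac{Q(e^{A_{k-1}})}{e^{A_{k-1}}},\qquad V_t=\sum_{k=1}^t\pi_t(h_{k,t}).$$

Since $\pi_t(h_{k,t})=\mu_{k-1}(h_{k,t}^2)\ge1$, we have $V_t\ge t$. In the central limit theorems of [3, 4, 9], $V_t-t$ is the asymptotic variance of $\gamma_t^N(1)/Z_t$, and $V_t$ bounds that of $\pi^N_t(\varphi)$ for $0\le\varphi\le1$.

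Our proofs use only the following finite-sample bounds. They combine the standard martingale decomposition [4] with a truncation of the kind used in [2].

**Proposition 2.2.1.** *For the generic algorithm and every $H>0$,*

$$\mathrm{err}_t\le2\sqrt{tV_t/N},\qquad \mathrm{err}_t\le4\,\pi_t\Big(\max_{k\le t}h_{k,t}>H\Big)+2t\sqrt{H/N}. \tag{2.2}$$

*Both bounds also hold for $\mathbb E|\gamma^N_t(1)/Z_t-1|$.*

## 3. The Gain from Tempering

### 3.1 Upper Bounds

**Theorem 3.1.1.** *Consider a tempered filter for a model satisfying Assumption 1. Let $\varepsilon\in(0,1)$, $V\ge1$ and $\lambda=\log(24V^2/\varepsilon)$.*

*(a) If $V_t\le V$ for every $t\le T$, there is a schedule with $\max_{t\le T}\mathrm{err}_t\le\varepsilon$ whenever*
$$\log N\ge12\sqrt{bT\lambda}+6\lambda+9b .$$

*(b) If $V_T\le V$, there is a schedule with $\mathrm{err}_T\le\varepsilon$ whenever*
$$\log N\ge4(bT)^{2/3}\lambda^{1/3}+5\lambda .$$

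*The schedules depend only on $(\alpha_t)$, $b$, $T$ and $\lambda$.*

The proof is in appendix A. The exponents are easiest to understand when $b=1$ and $\alpha_t=\alpha$. Call the logarithm of the required number of particles the cost, and ignore constants.

By (2.1), the last $L$ incremental weights change $A_t$ by at most $\alpha L^2$. The tempered filter therefore hardly reacts to the last $\sqrt{\lambda/\alpha}$ steps. If it succeeds nonetheless, the proposal must already be adequate over such periods, and never resampling costs at most $T\sqrt{\alpha\lambda}$.

On the other hand, the log-weights have range at most $1/\alpha$, which bounds the additional cost of resampling fully. If the tempered filter is accurate at all times, this improves to $\sqrt{\lambda/\alpha}$. Balancing these costs against that of never resampling gives the two rates.

### 3.2 Examples

Both rates are attained with a constant exponent. The models below are time-inhomogeneous finite Markov chains in which $G_t$ depends only on the current state.

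**Theorem 3.2.1.** *There are absolute constants $c,C>0$ such that the following hold for positive integers $T$ and $u$.*

*(a) If $3\le u\le cT$, there is a model with eight states and $b=3$ in which the exponent $\alpha=1/T$ gives*
$$\max_{t\le T}V_t\le8T^2\exp(Cu^2/T).$$
*Every ordinary filter with $N\le e^u$ has $\mathrm{err}_T>1/100$. Indeed, with probability at least $1-5e^{-u}$, some state of $\pi_T$-probability at least $1/8$ contains no particle at time $T$.*

*(b) If $C\log T\le u\le cT$, there is a model with six states and $b=2$ in which the exponent $\alpha=10^{-5}/u$ gives*
$$V_T\le16T^2\exp(Cu^3/T^2).$$
*Every ordinary filter with $e^{u/2}\le N\le e^u$ has $\mathrm{err}_T>1/100$. Indeed, with probability at least $1-3e^{-u}$, a fixed state of $\pi_T$-probability at least $1/2$ contains no particle at time $T$.*

For instance, taking $u=\lceil\sqrt T\rceil$ in (a), with $T$ large, gives a model in which $O(T^3)$ tempered particles are accurate at each time. In the same model, ordinary resampling fails with any number of particles up to $e^{\sqrt T}$.

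The constructions, given in appendix B, share one mechanism. Particles slowly leak into a useless state, so some selection is necessary. But throughout a long interval an important part of the population is temporarily far behind in weight, so a single full resampling removes it. Tempering averages out the temporary differences while responding to the permanent ones.

To express the sharpness of the bounds, fix $b=3$. Let $N_{\rm all}(T,V)$ be the least $N$ with the following property: every model admitting a tempered filter with $\max_{t\le T} V_t\le V$ also admits an ordinary $N$-particle filter with $\max_{t\le T}\mathrm{err}_t\le1/100$. Define $N_{\rm final}(T,V)$ in the same way, using only $V_T$ and $\mathrm{err}_T$.

**Corollary.** *For all sufficiently large $T$, uniformly over $T^3\le V\le e^T$,*

$$\log N_{\rm all}(T,V)\asymp (T\log V)^{1/2},\qquad \log N_{\rm final}(T,V)\asymp T^{2/3}(\log V)^{1/3}.$$

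*Proof.* The upper bounds follow from Theorem 3.1.1, since $\lambda\asymp\log V\le T$.

For the lower bounds, take a small absolute constant $c'$ and put $u_0=\lfloor c'\sqrt{T\log V}\rfloor$. The model of Theorem 3.2.1(a) with $u=u_0$ has $\max_tV_t\le V$ and excludes every $N\le e^{u_0}$, for both problems. If $u_0<\log N\le c'T^{2/3}(\log V)^{1/3}$, the model of part (b) with $u=\lceil\log N\rceil$ has $V_T\le V$ and excludes that value of $N$. ∎

### 3.3 Discussion and Extension

Importance sampling without any resampling is accurate with $O(e^{bT})$ particles, so no score can gain more than an exponential factor. Theorem 3.1.1 shows that powers cannot turn an exponential requirement into a polynomial variance. A score which favours heavy particles but does not distinguish between light ones can do so. This rule resembles the enrichment step of [8].

**Proposition 3.3.1.** *Let $T\ge40$ be a multiple of four. There is a model with three states and $b=2$ in which:*

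*(i) the score $g(w)=\max(w,1)$ gives $\max_{t\le T}V_t\le6T^2$;*

*(ii) every ordinary filter with $N\le e^{T/40}$ has $\mathrm{err}_T>1/100$;*

*(iii) every tempered filter has $V_T\ge e^{cT}$, where $c>0$ is absolute.*

Unlike a power, this score depends on the scale of the unnormalised weights. In the example, $Z_t$ remains of order one.

Three restrictions should be kept in mind.

- For constant $\alpha$, (2.1) shows that $V_t$ is within a factor $e^{b(1-\alpha)/\alpha}$ of its value for SISR. Large gains at fixed $b$ therefore require small exponents.
- The examples do not forget their initial condition. Under the usual strong mixing assumptions with fixed constants, SISR already has $V_t=O(t)$.
- Theorem 3.1.1 assumes a variance bound. It does not cover a tempered filter which happens to work for one value of $N$ despite a very large $V_t$.

Finally, the model in Theorem 3.2.1(b) depends on the order of $\log N$. We have not shown that a single model defeats every $N$ up to the $2/3$ threshold.

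## References

[1] J. J. Bon and A. Lee. Knots and variance ordering of sequential Monte Carlo algorithms. arXiv:2510.01901, 2025.

[2] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28(2):1099–1135, 2018.

[3] N. Chopin. Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Annals of Statistics*, 32(6):2385–2411, 2004.

[4] P. Del Moral. *Feynman-Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer, New York, 2004.

[5] P. Del Moral, A. Doucet, and A. Jasra. On adaptive resampling strategies for sequential Monte Carlo methods. *Bernoulli*, 18(1):252–278, 2012.

[6] R. Douc, E. Moulines, and J. Olsson. On the auxiliary particle filter. arXiv:0709.3448, 2007.

[7] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

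[8] P. Grassberger. Pruned-enriched Rosenbluth method: Simulations of θ polymers of chain length up to 1 000 000. *Physical Review E*, 56:3682–3693, 1997.

[9] A. M. Johansen and A. Doucet. Auxiliary variable sequential Monte Carlo methods. Technical Report 07:09, University of Bristol, 2007.

[10] E. Landau. Einige Ungleichungen für zweimal differentiierbare Funktionen. *Proceedings of the London Mathematical Society*, 13:43–49, 1913.

[11] M. Lin, R. Chen, and J. S. Liu. Lookahead strategies for sequential Monte Carlo. *Statistical Science*, 28(1):69–94, 2013.

[12] J. S. Liu. *Monte Carlo Strategies in Scientific Computing*. Springer, New York, 2001.

[13] M. K. Pitt and N. Shephard. Filtering via simulation: Auxiliary particle filters. *Journal of the American Statistical Association*, 94(446):590–599, 1999.

[14] N. Whiteley, A. Lee, and K. Heine. On the role of interaction in sequential Monte Carlo algorithms. *Bernoulli*, 22(1):494–529, 2016.

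## A. Proofs of the Upper Bounds

### A.1 Proof of Proposition 2.2.1

Let $\mathcal G_k$ be generated by the particle system up to the sampling step at time $k$, and set

$$\Gamma_k=\frac{\prod_{j<k}\rho^N_j(g_j(w_j))}{Q(e^{A_{k-1}})}\ \rho^N_k .$$

Given $\mathcal G_{k-1}$, the paths at time $k$ are independent and identically distributed, and $\Gamma_k(1)$ is known. For bounded $\mathcal F_k$-measurable $f$ and $k\ge2$,

$$\mathbb E[\Gamma_k(f)|\mathcal G_{k-1}]=\Gamma_{k-1}\Big(\frac{d\mu_{k-1}}{d\mu_{k-2}}\,Q(f|\mathcal F_{k-1})\Big).$$

By induction, $\mathbb E\,\Gamma_k(f)=\mu_{k-1}(f)$.

For $\mathcal F_t$-measurable $\psi$ with values in $[0,1]$, put $f_k=h_{k,t}\,\pi_t(\psi|\mathcal F_k)$. The same identity shows that $\Gamma_k(f_k)$ is a martingale, started from $\pi_t(\psi)$ and ending at $\gamma^N_t(\psi)/Z_t$. Its $k$th increment has conditional variance at most $N^{-1}\Gamma_k(1)\,\mathbb E[\Gamma_k(f_k^2)|\mathcal G_{k-1}]$. Two applications of the Cauchy–Schwarz inequality give

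$$\mathbb E\,|\gamma_t^N(\psi)/Z_t-\pi_t(\psi)|\le\sum_{k\le t}\sqrt{\mu_{k-1}(f_k^2)/N}. \tag{A.1}$$

Since $f_k\le h_{k,t}$, the right side is at most $\sqrt{tV_t/N}$.

Now let $F=\{\max_kh_{k,t}\le H\}$. For $\psi=\varphi1_F$ we have $f_k^2\le Hh_{k,t}$, so (A.1) is at most $t\sqrt{H/N}$. By unbiasedness, the part $\varphi1_{F^c}$ contributes at most $2\pi_t(F^c)$. Both bounds in (2.2) now follow from

$$|\pi_t^N(\varphi)-\pi_t(\varphi)|\le|\gamma^N_t(\varphi)/Z_t-\pi_t(\varphi)|+|\gamma^N_t(1)/Z_t-1|. \qquad∎$$

### A.2 Typical Paths

Write $D_k(\nu,\mu)$ for the logarithm of the density of $\nu$ with respect to $\mu$ on $\mathcal F_k$. Fix $t$ with $V_t\le V$, and put $M_k=D_k(\pi_t,Q)$. Let $F_t$ be the set of paths on which, for all $0\le s<k\le t$,

$$|D_k(\pi_t,\mu_{k-1})|\le\lambda,\qquad D_s(\pi_t,\mu_{k-1})\ge-\lambda,\qquad M_k-M_s\ge-\lambda. \tag{A.2}$$

By Markov's inequality, the upper bounds fail with total $\pi_t$-probability at most $V_te^{-\lambda}$. There are at most $2t^2$ non-trivial lower bounds, and each concerns a variable $Y$ with $\pi_t(e^{-Y})=1$. As $t\le V$,

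$$\pi_t(F_t^c)\le3V^2e^{-\lambda}=\varepsilon/8. \tag{A.3}$$

The first lemma bounds the cost of not resampling.

**Lemma A.2.1.** *On $F_t$, for $0\le s<k\le t$,*

$$M_k-M_s\le2\lambda+b\min\Big\{k-s,\ \sum_{s<j<k}(j-s)\alpha_j\Big\}.$$

*Proof.* We have the identity

$$M_k-M_s=D_k(\pi_t,\mu_{k-1})-D_s(\pi_t,\mu_{k-1})+\big\{A_{k-1}-\log Q(e^{A_{k-1}}|\mathcal F_s)\big\}.$$

The first two terms contribute at most $2\lambda$. By (2.1), the coefficient of $\log G_i$ in $A_{k-1}$ lies between $0$ and $\min\{1,\sum_{j=i}^{k-1}\alpha_j\}$. With $x_{1:s}$ fixed, the range of $A_{k-1}$ is at most $b$ times the sum of these coefficients over $s<i<k$. This range bounds the term in braces. ∎

The second lemma bounds the cost of resampling at time $s$, provided the tempered filter is also accurate at that time. The argument is in the spirit of Landau's inequality [10], which bounds a derivative in terms of the function and its second derivative.

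**Lemma A.2.2.** *Let $1\le r<s\le t$, suppose also that $V_s\le V$, and suppose that $\Sigma=\sum_{j=r}^{s-1}\alpha_j>0$. On $F_t$,*

$$D_s(\pi_t,\pi_s)\le2\lambda+b(s-r)+7\lambda/\Sigma .$$

*Proof.* Let $x\in F_t$, and choose any $x'\in F_s$, which is non-empty by (A.3). Write $\bar A_j=\log(d\mu_j/dQ)$, so that $\bar A_{k-1}=M_k-D_k(\pi_t,\mu_{k-1})$. By (A.2),

$$\bar A_{s-1}(x)-\bar A_{r-1}(x)\ge-3\lambda .$$

Using instead the terminal time $s$, (A.2) and Lemma A.2.1 give

$$\bar A_{s-1}(x')-\bar A_{r-1}(x')\le4\lambda+b\sum_{j=r}^{s-1}(j-r)\alpha_j .$$

Put $d_j=\log w_j(x')-\log w_j(x)$. On subtracting, the normalising constants cancel, leaving

$$\sum_{j=r}^{s-1}\alpha_j\{d_j-b(j-r)\}\le7\lambda. \tag{A.4}$$

The weight recursion gives $d_{j+1}\le(1-\alpha_j)d_j+b$. If $d_s>b(s-r)$, backward induction shows that $d_j\ge d_s-b(s-j)>0$ for $r\le j\le s$. Substituting in (A.4) yields

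$$d_s\le b(s-r)+7\lambda/\Sigma,$$

which is also true when $d_s\le b(s-r)$.

Finally, $D_s(\pi_s,\mu_{s-1})$ equals $\log w_s$ up to a constant, and is at least $-\lambda$ at $x'$. It is therefore at least $-\lambda-d_s$ at $x$. Hence, at $x$,

$$D_s(\pi_t,\pi_s)=D_s(\pi_t,\mu_{s-1})-D_s(\pi_s,\mu_{s-1})\le2\lambda+d_s. \qquad∎$$

### A.3 Proof of Theorem 3.1.1

A schedule divides $(0,t]$ into blocks $(s,k]$, where $s$ is zero or a resampling time and no resampling occurs strictly between $s$ and $k$. Treating each block as one step, the schedule is the generic algorithm with $g(w)=w$. The logarithm of its density ratio $h$ for the block $(s,k]$ is

$$D_k(\pi_t,\pi_s)=D_s(\pi_t,\pi_s)+M_k-M_s. \tag{A.5}$$

Suppose that (A.5) is at most $\log H$ on $F_t$ for every block. Then (2.2) and (A.3) give $\mathrm{err}_t\le\varepsilon$ whenever $\log N\ge\log H+2\lambda$, because $e^{2\lambda}\ge16t^2/\varepsilon^2$. It remains to choose the schedules and bound (A.5).

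*Part (a).* Let $L=\lceil\sqrt{T\lambda/b}\rceil$ and $s_i=1+iL$. For $i\ge1$ with $s_i<T$, resample at $s_i$ if and only if

$$\sum_{j=s_{i-1}}^{s_i-1}\alpha_j\ge\frac{\lambda}{bL}.$$

Consider a block $(s,k]$. If $s>0$, Lemma A.2.2 gives $D_s(\pi_t,\pi_s)\le2\lambda+8bL$. If $s=0$, this term vanishes, and the first increment $M_1-M_0\le2\lambda$ satisfies the same bound.

Split the remaining interval $(\max(s,1),k]$ at the grid points. Every piece except the last ends at a grid point where no resampling occurs, so by Lemma A.2.1 it contributes at most $3\lambda$. There are at most $T/L$ such pieces. The last piece contributes at most $2\lambda+bL$. Thus (A.5) is at most

$$4\lambda+9bL+3\lambda T/L\le4\lambda+9b+12\sqrt{bT\lambda}.$$

*Part (b).* Take $t=T$. Define $r_1=1$ and $r_{s+1}=(1-\alpha_s)r_s+1$. The range of $\log w_s$ is at most $br_s$, so $D_s(\pi_s,\mu_{s-1})\ge-br_s$ everywhere. Consequently $D_s(\pi_T,\pi_s)\le\lambda+br_s$ on $F_T$.

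Let $B=(bT)^{2/3}\lambda^{1/3}$, and resample at $s<T$ if and only if $br_s\le B$. Since

$$\sum_{s<T}\alpha_sr_s=T-r_T\le T,$$

the exponents at the times without resampling sum to at most $bT/B$.

Split a block into at most $1+T/L$ pieces of length at most $L=\lceil\sqrt{\lambda B}/b\rceil$. Lemma A.2.1 gives

$$M_k-M_s\le2\lambda(1+T/L)+b(L-1)\,bT/B\le2\lambda+3bT\sqrt{\lambda/B}=2\lambda+3B .$$

Thus (A.5) is at most $3\lambda+4B$. ∎

## B. Proofs for the Examples

### B.1 Two Preliminary Lemmas

Fix an integer $t_0\ge0$ and $0<\kappa\le1/2$. The *leaking chain* $U_t\in\{0,1\}$ equals $1$ ("alive") for $t\le t_0$. At each later step it remains alive with probability $e^{-\kappa}$, and the state $0$ is absorbing. Its incremental log-weight is $U_t-1$.

We mark the quantities of this model with a superscript $U$. We also put $K_t=\kappa(t-t_0)_+$, so that $Q(U_t=1)=e^{-K_t}$.

**Lemma B.1.1.** *We have $1\le e^{K_t}Z^U_t\le5/3$. For a constant exponent $\alpha\in(0,1]$ and $k\le t\le T$,*

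$$h^U_{k,t}\le e^{K_k}Q\big(e^{A^U_{k-1}}\big)\le2Te^{\kappa^2/\alpha}.$$

*Proof.* Summing over the number $m$ of steps spent in state $0$,

$$1\le e^{K_t}Z_t^U\le1+(1-e^{-\kappa})\sum_{m\ge1}e^{(\kappa-1)m}\le1+e^{-1/2}<5/3 .$$

The quantity $Q(e^{S^U_t-S^U_k}|\mathcal F_k)$ takes its largest value, say $z$, when $U_k=1$, and $Z^U_t\ge e^{-K_k}z$. Also $S^U_k\le A^U_{k-1}$ by (2.1). These facts give the first bound on $h^U_{k,t}$.

A path which has spent $m$ steps in state $0$ by time $k-1$ has probability at most $e^{-K_k+\kappa(m+1)}$, and on it

$$A^U_{k-1}=-\sum_{i=1}^m\{1-(1-\alpha)^i\}\le-\tfrac12\sum_{i=1}^m\min(\alpha i,1).$$

Since $\kappa\le1/2$, it follows that $\kappa m+A^U_{k-1}\le\sum_{i\ge1}(\kappa-\alpha i/2)_+\le\kappa^2/\alpha$. Summing over the at most $T$ values of $m$, and using $e^\kappa<2$, completes the proof. ∎

In each example a path has a label $J$, drawn at time 1 and never changed. Up to time $t_0\ge1$, the incremental weights depend only on this label.

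For an ordinary filter, let $m_t(j)$ be the total weight of label $j$ at time $t$, before any resampling at that time. All particles with the same label have equal weights at time $t_0$. Let $\tau$ be the first resampling time which is at least $t_0$, with $\tau=\infty$ if there is none. Put

$$Y_{ij}=\frac{m_{t_0}(i)}{m_{t_0}(j)}\,1\{m_{t_0}(j)>0\}.$$

**Lemma B.1.2.** *For any ordinary filter, distinct labels $i,j$, and $t_0\le t_1<T$:*

*(i) $\mathbb E\,Y_{ij}\le2^{t_0}\,\pi_{t_0}(J=i)/\pi_{t_0}(J=j)$.*

*(ii) The probability that $\tau>t_1$ and some particle's leaking chain is alive at time $T$ is at most $Ne^{-\kappa(t_1-t_0)}$.*

*(iii) Given the system at a finite time $\tau$ with $m_\tau(j)>0$, label $i$ survives that resampling with probability at most $Nm_\tau(i)/m_\tau(j)$.*

*Proof.* For multinomial counts with cell probabilities $p_i$ and $p_j>0$, a shift of the summation indices gives

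$$\mathbb E[n_i/(n_j+1)]=(p_i/p_j)\,\mathbb P(n_j\ge1).$$

Hence $\mathbb E[n_i/n_j;\,n_j\ge1]\le2p_i/p_j$. Up to time $t_0$, weighting multiplies the empirical odds and the true odds by the same factor. There are at most $t_0$ multinomial draws, including the initial one, and a lost label never returns. Successive conditioning proves (i).

For (ii), draw in advance independent continuations of the $N$ particles present at time $t_0$, and let the filter follow them until $\tau$. The event requires one of these continuations to be alive at $t_1$.

Part (iii) follows by bounding the expected number of offspring of label $i$. ∎

We use below that $\log(e/2)>0.306$.

### B.2 Proof of Theorem 3.2.1(a)

*The model.* Assume $u\le T/120$. Let

$$R=t_0=10u,\qquad \kappa=4u/T,\qquad \alpha=1/T .$$

Let $t_1$ be the largest multiple of $4R$ which is at most $T-R$. Then $t_1-t_0\ge T-6R\ge T/2$.

Let $\Lambda$ vanish outside $[0,t_1]$. On that interval, let it be the piecewise linear wave of period $4R$ with values $0,R,0,-R,0$ at $0,R,2R,3R,4R$.

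The label $J$ is uniform on four values, whose cumulative log-weights $\Lambda_J(t)$ are $\pm\Lambda(t)$ and $\pm\Lambda(t-R)$. Take an independent leaking chain and set

$$S_t=\Lambda_J(t)+S^U_t.$$

There are eight states, and $\log G_t\in[-2,1]$. Every $\Lambda_j(T)$ vanishes, so by Lemma B.1.1 each of the four alive states has $\pi_T$-probability at least $3/20$.

*The tempered filter.* Because (2.1) is linear, $h_{k,t}$ is the product of $h^U_{k,t}$ and a label factor. The label's contribution to $A_t$ is $\alpha\sum_{s\le t}(1-\alpha)^{t-s}\Lambda_J(s)$. The sum of $\Lambda_J$ over any interval of integers has modulus at most $R^2$, so Abel summation bounds the modulus of this contribution by $\alpha R^2$.

Each label therefore has $\mu_{k-1}$-probability at least $\frac14e^{-2\alpha R^2}$, and the label factor is at most $4e^{2\alpha R^2}$. By Lemma B.1.1,

$$V_t\le8T^2\exp(2\alpha R^2+\kappa^2/\alpha)=8T^2\exp(216u^2/T).$$

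*Ordinary filters.* Let $E$ be the event that all four alive states are occupied at time $T$. By Lemma B.1.2(ii),

$$\mathbb P(E,\ \tau>t_1)\le Ne^{-2u}\le e^{-u}.$$

For $t_0\le t\le t_1$ we have $|\Lambda(t)|+|\Lambda(t-R)|=R$. So if $\tau\le t_1$, one of the four ordered pairs $(i,j)$ of opposite labels satisfies $\Lambda_j(\tau)-\Lambda_i(\tau)\ge R$.

The event $E$ requires an alive particle of label $j$ at time $\tau$. If there is one, it held at least a fraction $1/N$ of $m_{t_0}(j)$, and so

$$\frac{m_\tau(i)}{m_\tau(j)}\le N\,Y_{ij}\,e^{\Lambda_j(t_0)-\Lambda_i(t_0)}\,e^{-R}.$$

The event $E$ also requires label $i$ to survive the resampling. Parts (i) and (iii) of Lemma B.1.2, summed over the four pairs, give

$$\mathbb P(E,\ \tau\le t_1)\le4N^2(2/e)^R\le4e^{-u}.$$

Thus $\mathbb P(E)\le5e^{-u}$. Some fixed alive state is empty with probability at least $(1-5e^{-u})/4$. For $u\ge3$, its indicator shows that $\mathrm{err}_T>1/100$. ∎

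### B.3 Proof of Theorem 3.2.1(b)

*The model.* Let

$$t_0=24u,\qquad R=2t_0,\qquad \kappa=4u/T,\qquad \alpha=10^{-5}/u,\qquad \delta=e^{-u/6}.$$

Then $\alpha R^2\le u/24$. For suitable $c$ and $C$, the hypothesis ensures that $u$ exceeds any prescribed absolute constant, and that

$$T\le e^{u/8},\qquad \kappa/\alpha\le u/8,\qquad R\le T/5 .$$

Let $n$ be the largest integer with $(n+2)R\le T$, and put $t_1=(n+1)R$. Then $t_1-t_0\ge T/2$.

The label is $1$ with probability $\delta$ and $0$ otherwise. On label $0$, run a leaking chain and set $S_t=S^U_t+K_t$. On label $1$, set

$$S_t=\sum_{i=0}^n\xi_i\,\Delta(t-iR),\qquad \Delta(t)=(R-|t-R|)_+ .$$

Here $\xi_0=1$, and for $i\ge1$ the $\xi_i$ are independent Bernoulli($\delta$) variables, with $\xi_i$ drawn at time $iR+1$.

At each step at most one of these tents is rising and at most one is falling. Six states therefore suffice, and $\log G_t\in[-1,1]$. On label $1$ we have $S_T=0$. By Lemma B.1.1, the alive state of label $0$ has $\pi_T$-probability at least $\frac35(1-\delta)\ge\frac12$.

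*The tempered filter.* On label $0$, (2.1) gives $A_t=A^U_t+\bar K_t$, where $\bar K_t$ is deterministic and $K_t-\kappa/\alpha\le\bar K_t\le K_t$. Put

$$z_k=e^{\bar K_{k-1}}Q(e^{A^U_{k-1}}),\qquad H=2Te^{\kappa^2/\alpha}.$$

Considering the alive path for the lower bound, and using Lemma B.1.1 for the upper bound, we have $e^{-u/8}\le z_k\le H$.

On label $1$, each tent contributes between $0$ and $\alpha R^2$ to $A_{k-1}$. Since $\delta e^{\alpha R^2}\le e^{-u/8}$ and $n\le e^{u/8}$,

$$Q(e^{A_{k-1}})\le z_k+e^{-u/8}(1+e^{-u/8})^n\le4z_k .$$

Also $Z_T\ge\frac12e^{K_T}Z^U_T\ge\frac12$. It follows that $h_{k,T}\le8h^U_{k,T}\le8H$ on label $0$, and $h_{k,T}\le8z_k\le8H$ on label $1$. Hence

$$V_T\le16T^2\exp(16\cdot10^5\,u^3/T^2).$$

*Ordinary filters.* We first show that label $1$ is well represented at time $t_0$. Suppose it has at least $N\delta/2$ particles after some multinomial draw. Before any further resampling prior to $t_0$, it gains a factor of at least $e$ in relative weight. Its share of the weight is then at least

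$$\frac{e\delta/2}{1+(e-1)\delta/2}\ge\delta .$$

Its probability in the initial draw is also $\delta$. By the Chernoff bound, label $1$ has at least $N\delta/2$ particles at time $t_0$, except with probability at most $Te^{-N\delta/8}$.

Draw the continuations of these particles in advance, as in Lemma B.1.2. Except with further probability at most $Te^{-N\delta^2/2}$, for every $0\le i\le n$ one of them has $\xi_i=1$. Call the event that both properties hold $E'$. Since $N\delta^2\ge e^{u/6}$ and $u$ is large, $\mathbb P(E')\ge1-e^{-u}$.

Suppose that $E'$ holds and $\tau\le t_1$. For some $i$ we have $\Delta(\tau-iR)\ge R/2=t_0$. A particle with $\xi_i=1$ then has $S_\tau\ge S_{t_0}$, and so $m_\tau(1)\ge m_{t_0}(1)/N$. Meanwhile

$$m_\tau(0)\le e^{\kappa T}m_{t_0}(0)=e^{4u}m_{t_0}(0).$$

By Lemma B.1.2(i) and (iii), the probability that $E'$ holds, $\tau\le t_1$ and label $0$ survives is at most

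$$N^2e^{4u}\,\mathbb E\,Y_{01}\le e^{6u}\,\delta^{-1}(2/e)^{24u}\le e^{-u}.$$

The case $\tau>t_1$ contributes at most $Ne^{-2u}\le e^{-u}$, by Lemma B.1.2(ii). The alive state of label $0$ is therefore occupied at time $T$ with probability at most $3e^{-u}$. Its indicator gives $\mathrm{err}_T>1/100$. ∎

### B.4 Proof of Proposition 3.3.1

Let $t_0=T/4$, $t_1=3T/4$ and $\kappa=1/2$, and let the label be uniform on $\{0,1\}$. On label $0$, run a leaking chain and set $S_t=S^U_t+K_t$. On label $1$, set $S_t=-\min(t,T-t)$.

By Lemma B.1.1, $1/2\le Z_t\le4/3$. Label $1$ and the alive state of label $0$ each have $\pi_T$-probability at least $3/8$.

*(i)* With $g(w)=\max(w,1)$, we have $A_t=0$ on label $1$. On label $0$, $A_t=K_j$, where $j\le t$ is the last time at which the chain was alive. Each value of $j$ has probability at most $e^{-K_j}$, so $Q(e^{A_{k-1}})\le T$.

Moreover, $e^{-A_{k-1}}Q(e^{S_t}|\mathcal F_k)$ is at most $1$ on label $1$ and on paths with $U_k=0$. On alive paths it is at most $\frac53e^{1/2}<3$, by Lemma B.1.1 applied from time $k$. Hence $h_{k,t}\le6T$ and $V_t\le6T^2$.

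*(ii)* Suppose that $\tau\le t_1$ and some particle of label $0$ is alive at time $\tau$. Then $m_\tau(0)\ge m_{t_0}(0)/N$, whereas $m_\tau(1)\le m_{t_0}(1)$. By Lemma B.1.2, both important states are occupied at time $T$ with probability at most

$$Ne^{-T/4}+N^2(2/e)^{T/4}\le2e^{-T/40}.$$

Therefore $\mathrm{err}_T\ge\frac3{16}(1-2e^{-T/40})>1/100$.

*(iii)* Apply Theorem 3.1.1(b) to any tempered filter, with $\varepsilon=1/100$ and $V=V_T$. In view of (ii),

$$4(2T)^{2/3}\lambda^{1/3}+5\lambda>\log\lfloor e^{T/40}\rfloor,\qquad \lambda=\log(2400V_T^2).$$

This forces $\lambda\ge c'T$ for an absolute constant $c'>0$. Since $V_T\ge T\ge40$, we have $\lambda\le5\log V_T$, and the result follows. ∎
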